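# Randomized Test Functions Make Optimal Policies Incrementally Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a reward can destroy incremental input-to-state stability (δISS), even for a system that contracts in open loop. We show that an arbitrarily small randomization of the reward restores it. At each time step we add an independent random combination of Hölder test functions, drawn from a law that depends on neither the dynamics nor the task. For Lipschitz dynamics with compact constraints, three properties are then equivalent: the system is incrementally stabilizable; its optimal value functions are uniformly Hölder-continuous; and, for every Hölder reward and every noise level, the optimal policy of the randomized problem is exponentially δISS in $p$-th moment, with linear gains. The last bound is uniform in the horizon and in discount factors near one, and it covers approximately greedy policies with adversarial errors. We assume no coercivity, dissipativity, convexity, differentiability or controllability. The range of moments is sharp up to its endpoint, and the result is false for linear test functions and for time-invariant perturbations.

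## I. Introduction

Control engineers choose costs so that optimality implies stability. In reinforcement learning (RL), the reward describes a task, and the stability of the resulting policy is left to chance. Pfrommer, Simchowitz and Jadbabaie [1] connected the two practices by treating rewards as test functions. They characterized incremental input-to-state stability (δISS) of a *given* policy through the Hölder continuity of its value functions, tested against a class of rewards and discount schedules. They also expressed the hope that this viewpoint would explain domain randomization over rewards.

In RL, however, the policy is not given. It is the maximizer of the reward, it changes when the reward does, and the value functions of interest are the optimal ones. These can be Lipschitz while the optimal policy drives arbitrarily close states apart forever. This leads to the question we study:

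> *When does regularity of optimal value functions make the policy that RL computes stable?*

We show that it does so as soon as the reward is randomized over a suitable class of test functions, however slightly. The regularity required is equivalent to incremental stabilizability, which is also necessary. Thus one model-free randomization works for every task, on every system for which any small randomization could.

Existing stability theorems for optimal control restrict the cost, through detectability [2], strict dissipativity [3], [4], or a control Lyapunov function built into the reward [5]. We restrict only its Hölder constant.

The closest results we know concern randomly forced Hamilton–Jacobi equations. E, Khanin, Mazel and Sinai [6] proved that action minimizers on the circle converge exponentially under a random potential; see also [7]. Khanin and Zhang [8], and Iturriaga, Khanin and Zhang [9], treated tori of any dimension. The idea that random costs synchronize optimizers comes from this literature. Its systems are fully actuated and unconstrained, with quadratic kinetic energy and smooth potentials, and the multidimensional proofs use hyperbolicity of the Euler–Lagrange map. For finite state spaces, the corresponding phenomenon is memory loss for random max-plus matrices [10], [11].

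In our setting there is no Euler–Lagrange map, and distinct trajectories may be unable to meet. We use rougher noise than [6]–[9], and obtain non-asymptotic bounds that are uniform over rewards and robust to persistent errors. One ingredient is the isolation argument of combinatorial optimization [12], [13], which we apply at every spatial scale.

## II. Control Preliminaries

**Dynamics.** Throughout, $\|\cdot\|$ is the maximum norm and $\alpha\in(0,1)$ is fixed. We write
$$[g]_\alpha=\sup_{z\ne z'}\frac{|g(z)-g(z')|}{\|z-z'\|^\alpha}.$$
The admissible state-input pairs $z=(x,u)$ form a nonempty compact set $\mathcal Z\subset\mathbb R^d$, scaled to have diameter at most $1$. Its projection onto the state coordinates is $\mathcal X$. The dynamics $f:\mathcal Z\to\mathcal X$ are $L_f$-Lipschitz, with $L_f\ge1$. A *trajectory* is a sequence $z_t=(x_t,u_t)\in\mathcal Z$, indexed by an interval of times, with $x_{t+1}=f(z_t)$.

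**Definition 1 (Incremental Stabilizability).** The system is *incrementally stabilizable* if there are $K_1<\infty$ and $\rho_1\in(0,1)$ with the following property. For every finite trajectory $(z_t)_{t=0}^n$ and every $x_0'\in\mathcal X$, some trajectory from $x_0'$ satisfies
$$\|z_t'-z_t\|\le K_1\rho_1^t\|x_0'-x_0\|,\qquad 0\le t\le n.$$

By compactness, the same then holds for infinite trajectories. This is a discrete-time, constrained form of the universal exponential stabilizability of [14]. It holds, for instance, if $\mathcal Z=\mathcal X\times\mathcal U$ and the system contracts under common inputs, as a plant with a low-level tracking controller often does.

**Tasks and optimal values.** A *task* consists of a horizon $H\le\infty$, a discount factor $\lambda\in(0,1]$, and rewards $r_t:\mathcal Z\to\mathbb R$ for $0\le t<H$. If $H=\infty$, we require $\lambda<1$ and uniformly bounded rewards. The task is *$L$-regular* if $[r_t]_\alpha\le L$ for all $t$. Its optimal value and action-value functions are
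$$V_t^r(x)=\max_{\text{trajectories with }x_t=x}\ \sum_{t\le\tau<H}\lambda^{\tau-t}r_\tau(z_\tau),\qquad Q_t^r(z)=r_t(z)+\lambda V_{t+1}^r(f(z)),$$
with $V_H^r=0$ when $H$ is finite. A policy $\pi$ is *optimal* if $\pi_t(x)$ maximizes $Q_t^r(x,\cdot)$ for all $t$ and $x$.

**Incremental stability.** Nominal δISS [1], a variant of the notion in [15], bounds the deviation caused by errors in the initial state and in the inputs. It underlies guarantees for imitation learning [16]. We allow a wider class of errors, which includes those made by an inexact $Q$-function.

**Definition 2 (Regret and Spread).** The *regret* of a trajectory at time $t$ is $V_t^r(x_t)-Q_t^r(z_t)\ge0$. A trajectory is *$\eta$-greedy* if all its regrets are at most $\eta$. The *spread* at time $t$ is
$$D_t^r(x,\delta,\eta)=\operatorname{diam}\{z_t:\ (z_\tau)_{\tau=0}^t\text{ is }\eta\text{-greedy and }\|x_0-x\|\le\delta\}.$$

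When $Q_t^r$ is $\alpha$-Hölder, an input error of size $\varepsilon$ causes regret $O(\varepsilon^\alpha)$. A bound $D_t^r\le K(\rho^t\delta+\eta^{1/\alpha})$ therefore makes every optimal policy exponentially nominal-δISS, with linear gains.

**Example 1.** Let $\mathcal Z=[0,1]^2$, $f(x,u)=u$ and $r_t(x,u)=|x-u|$. The system forgets its state in one step, and the optimal value functions are $1$-Lipschitz. The optimal policy jumps to the farther endpoint and then alternates between $0$ and $1$. Initial states on opposite sides of $1/2$ are at distance $1$ from time $1$ onwards.

So the characterization in [1] has no direct analogue for optimal values. Two questions remain.

> **Question 1:** *Can a small change of reward, chosen without knowing the dynamics or the task, make optimal policies δISS?*

> **Question 2:** *For exactly which systems is this possible?*

## III. Randomizing over Test Functions

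**Test functions at every scale.** For $j\in\{0,\dots,7\}$, define the periodic plateau function
$$\psi_j(y)=-\operatorname{dist}\big(y,\ [\tfrac j8,\tfrac{j+1}8]+\mathbb Z\big).$$
It is $1$-Lipschitz and takes values in $[-\frac12,0]$. For each scale $k\ge0$ and coordinate $1\le i\le d$, let
$$\phi_{k,i,j}(z)=2^{-\alpha k}\,\psi_j\big(2^{k-1}z^{(i)}\big).$$
The dyadic weights are those of Assouad's embedding [17].

Given $z^*\in\mathcal Z$, call $(k,i,j)$ *aligned with $z^*$* if $j=\lfloor 8\cdot2^{k-1}z^{*(i)}\rfloor \bmod 8$. An aligned test function attains its maximum at $z^*$ and penalizes deviations of its own scale:
$$\phi_{k,i,j}(z^*)=0,\qquad \phi_{k,i,j}(z)\le-\tfrac18\,2^{-\alpha k}\quad\text{if }\ 2^{-k-1}\le|z^{(i)}-z^{*(i)}|\le2^{-k}.\tag{1}$$
Indeed, the two arguments of $\psi_j$ are at distance at least $1/4$ modulo $1$, and the plateau has length $1/8$. In particular, the class separates points at the Hölder rate, as the sensitive classes of [1] do.

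**Definition 3 (Reward Randomization).** For $\sigma>0$, let
$$w_t(z)=\sigma_0\sum_{k,i,j}\xi_{t,k,i,j}\,\phi_{k,i,j}(z),\qquad \sigma_0=\frac{\sigma}{4d\,c_\alpha},\qquad c_\alpha=\frac1{1-2^{-\alpha}}+\frac1{1-2^{\alpha-1}},$$
where the coefficients $\xi_{t,k,i,j}$ are independent and uniform on $[0,1]$. The randomized task has rewards $r_t+w_t$.

Splitting the sum at $2^ks=1$ gives $\sum_k2^{-\alpha k}\min(1,2^ks)\le c_\alpha s^\alpha$. Hence every realization satisfies
$$[w_t]_\alpha\le\sigma,\qquad -\sigma\le w_t\le0.\tag{2}$$

**Remark 1.** The sequence $w$ is drawn first, and the agent then optimizes the resulting deterministic, time-varying reward. The dynamics are not perturbed. All probabilities below refer to the draw of $w$.

## IV. Equivalence

Our main result answers both questions.

**Theorem 1 (Stabilizability, Value Regularity and δISS of Optimal Policies).** *The following are equivalent.*

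1. *The system is incrementally stabilizable.*
2. *There is $M_0<\infty$ such that $[V_0^r]_\alpha\le M_0$ for every $1$-regular task.*
3. *For all $L,\sigma>0$ and $p\in(0,\alpha)$, there are $K<\infty$ and $\rho,\lambda_0\in(0,1)$ such that every $L$-regular task with $\lambda\ge\lambda_0$ satisfies*
$$\mathbb E\big[D_t^{r+w}(x,\delta,\eta)^p\big]^{1/p}\le K\big(\rho^t\delta+\eta^{1/\alpha}\big)\tag{3}$$
*for all $x\in\mathcal X$, all $\delta,\eta\ge0$ and all $t<H$.*

*Proof.* See Appendices A and B. ∎

The spread takes the worst case inside the expectation. The errors may therefore be chosen by an adversary who knows the whole draw.

**Remark 2.** The proof that statement 3 implies statement 1 uses only $[w_t]_\alpha\le L$. If any perturbation law with this property yields (3) for all $L$-regular undiscounted tasks, then Definition 3 does too, at every noise level.

**Remark 3.** The main work is to derive statement 3 from statement 2. Raising a coefficient aligned with the optimal trajectory leaves that trajectory optimal and penalizes its competitors. Value regularity limits how much penalty a nearly optimal competitor can absorb. So the coefficients for which such a competitor exists form a thin set. From this we show that, at every scale, deviations rarely grow by a large factor and usually shrink over a fixed number of steps.

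**Consequences for learned policies.** Bound (3) gives the following guarantees.

**Corollary 1.** *Suppose the system is incrementally stabilizable. In the setting of statement 3, let $\pi$ be any optimal policy for $r+w$, and let $(x_t)$ be its state sequence from $x_0$. Put $M_Q=(L+\sigma)(1+M_0L_f^\alpha)$. Fix $x_0'$, $t<H$, $\varepsilon\ge0$ and $\zeta\in(0,1)$.*

*(a) With probability at least $1-\zeta$, every admissible sequence $x'_{\tau+1}=f(x'_\tau,\pi_\tau(x'_\tau)+\delta u_\tau)$ with $\sup_\tau\|\delta u_\tau\|\le\varepsilon$ satisfies*
$$\|x_t'-x_t\|\le K\zeta^{-1/p}\big(\rho^t\|x_0'-x_0\|+M_Q^{1/\alpha}\varepsilon\big).$$

*(b) The same bound, with $(2\varepsilon)^{1/\alpha}$ in place of $M_Q^{1/\alpha}\varepsilon$, holds for all trajectories from $x_0'$ that are greedy for some uniformly $\varepsilon$-accurate approximation of $Q^{r+w}$.*

*(c) If $H=\infty$, then almost surely all optimal trajectories converge to one another exponentially, uniformly in their initial states.*

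*(d) Under the original reward $r$, the return of $\pi$ is within $\sigma\sum_{\tau<H}\lambda^\tau$ of optimal.*

*Proof.* See Appendix C. ∎

**Remark 4.** Dropping the scales $k\ge k_0$ changes each reward by at most $\sigma2^{-\alpha k_0}$, and each $Q$-function by at most $\sigma2^{-\alpha k_0}\sum_{\tau<H}\lambda^\tau$. By (b), the number of scales needed is only logarithmic in the effective horizon and the inverse accuracy.

**Necessity of the conditions.** The restrictions in Theorem 1 are already needed for the incrementally stabilizable dynamics $f(x,u)=u$.

**Proposition 1.** *Let $f(x,u)=u$, with $\mathcal Z=[0,1]^2$ in (a) and (b), and $\mathcal Z=\{0,1\}^2$ in (c) and (d).*

*(a) Statement 3 fails if $w$ is replaced by any time-invariant continuous perturbation, random or not, with $|w|\le1/10$.*

*(b) Statement 3 fails if $w$ is replaced by linear test functions $w_t(z)=v_t^\top z$ with $\|v_t\|\le1/4$, whatever their joint law.*

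*(c) For $L\ge1$, one must take $\lambda_0\ge1-\sigma$.*

*(d) Statement 3 fails for every $p>\alpha$.*

*Proof.* See Appendix D. ∎

Linear rewards are sensitive in the sense of [1]. By (b), a class can suffice to test stability and still be too small to induce the bound (3).

## V. Conclusion

After an arbitrarily small randomization of the reward, regularity of optimal value functions forces incremental stability of optimal policies. This works for all tasks exactly when the system is incrementally stabilizable.

The main limitation is quantitative. With the other parameters fixed, our proof gives a time constant $\exp(O(\sigma^{-1}\log\sigma^{-1}))$ as $\sigma\to0$, and we do not claim that this is optimal. We also leave open the endpoint $p=\alpha$ and the extension to stochastic dynamics.

## Appendix

### A. Proof of Theorem 1

The difficult implication follows from a stronger statement, which needs value regularity only near the task at hand.

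**Theorem 2.** *Fix $\sigma,M>0$ and $p\in(0,\alpha)$. There are $K<\infty$ and $\rho,\lambda_0\in(0,1)$, depending only on $d,\alpha,p,\sigma,M,L_f$, with the following property. Suppose a task with continuous rewards has $\lambda\ge\lambda_0$, and that $[V_s^{r+w}]_\alpha\le M$ for all $s$ and all coefficient arrays $\xi$ with entries in $[0,2]$. Then (3) holds.*

Theorem 2 is proved in Appendix B. We now deduce Theorem 1.

**1 ⇒ 2.** Take an optimal trajectory from $x$ and track it from $x'$. The loss in return is at most $\sum_t(K_1\rho_1^t\|x-x'\|)^\alpha$. By symmetry, $M_0=K_1^\alpha/(1-\rho_1^\alpha)$ works.

**2 ⇒ 3.** Coefficients in $[0,2]$ give $[w_t]_\alpha\le2\sigma$. Shifting time and rescaling the reward gives $[V_s^{r+w}]_\alpha\le M_0(L+2\sigma)$. Apply Theorem 2.

**3 ⇒ 1.** Fix $L\ge\sigma$ and $p$. Given a trajectory $(\bar z_t)_{t=0}^n$, take $H=n+1$, $\lambda=1$ and $r_t(z)=-L\|z-\bar z_t\|^\alpha$. Since $[w_t]_\alpha\le L$, each $\bar z_t$ maximizes $r_t+w_t$. So $\bar z$ is optimal for every realization. For $\delta=\|x_0'-\bar x_0\|$, bound (3) gives
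$$\mathbb E\sum_{t\le n}\rho^{-pt/2}D_t^{r+w}(\bar x_0,\delta,0)^p\le\frac{(K\delta)^p}{1-\rho^{p/2}}.$$
Choose a realization for which the sum is at most the right-hand side. Any optimal trajectory from $x_0'$ for that realization satisfies Definition 1, with $\rho_1=\rho^{1/2}$ and $K_1=K(1-\rho^{p/2})^{-1/p}$. ∎

### B. Proof of Theorem 2

Fix the task, the state $x$ and the time $t<H$. All returns, values and regrets refer to $r+w$. A *radius* is an integer power of $2$.

Let $z^*=z^*(\xi)$ be the lexicographically least optimal trajectory from $x$. It exists by compactness. The return is jointly continuous in the coefficients and the trajectory, so the measurable maximum theorem shows that $z^*$ and the suprema below are measurable.

**Constants.** Set
$$h_0=\Big\lceil\frac{16d}{1-2^{-\alpha}}\Big\rceil^{-1},\qquad \Gamma=\frac{16(2ML_f^\alpha+1)}{\sigma_0},\qquad \ell_0=\Big\lceil\frac{2\Gamma}{h_0}\Big\rceil.$$
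For an integer $a\ge1$, to be chosen at the end, set
$$\ell=1+3a\ell_0,\qquad m=2\ell,\qquad n=(2/h_0)^m,\qquad T=n\ell+1,\qquad\lambda_0=2^{-1/T}.$$
The constants $c_0,\dots,c_3$ below depend only on the parameters listed in Theorem 2. They do not depend on $a$.

**Conditioning on the optimal trajectory.** Each probability estimate will involve finitely many radii. Choose $\bar k\ge0$ so that $2^{-\bar k}$ is at most all of them. Call $\xi_{\tau,k,i,j}$ *aligned* if $\tau\le t$, $k\le\bar k$, and $(k,i,j)$ is aligned with $z^*_\tau$. Let $\mathcal G$ record which coefficients are aligned, together with the values of all other coefficients.

A subset $O$ of a box is an *up-set* if raising coordinates within the box never leads out of $O$.

**Lemma 1.** *Suppose the coefficients are independent, and each is uniform on some interval $[0,c]$ with $1\le c\le2$. Conditionally on $\mathcal G$, the trajectory $z^*$ is deterministic, and the aligned coefficients are uniform on an up-set $O$ of their box.*

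*Proof.* There are finitely many possibilities for the set of aligned indices. Fix one, and fix the values of the remaining coefficients. Let $O$ be the set of values of the chosen coefficients for which they are indeed the aligned ones.

Start in $O$ and raise some of these coefficients. The return of $z^*$ is unchanged, by (1). No other return increases, because all test functions are nonpositive. The new set of optimal trajectories is thus a subset of the old one containing $z^*$, so its least element is still $z^*$.

Hence $O$ is an up-set, and throughout $O$ the trajectory $z^*$ equals its value at the top corner of the box. Fubini's theorem gives uniformity. ∎

We will use the following consequence of the tower property. Consider finitely many disjoint time intervals, with one event for each. Suppose that, given $\mathcal G$, each event depends only on coefficients from the start of its interval onwards. Suppose also that its probability, given $\mathcal G$ and all aligned coefficients outside its interval, has a deterministic upper bound. Then the probability of the intersection is at most the product of these bounds. To see this, integrate out the earliest interval, on which no other event depends, and repeat. We call this *peeling*.

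**Directions and headroom.** For a radius $R\le1$, let $v_{\tau,R}$ be the vector with entry $(2^kR)^\alpha$ at each aligned index $(\tau,k,i,j)$ with $2^{-k}\ge R$, and zero elsewhere. For $R>1$, this vector and the headrooms below are defined as for $R=1$.

Adding $\mu v_{\tau,R}$ to the coefficients, with $\mu\ge0$, lowers the reward at time $\tau$ by at least
$$\tfrac18\sigma_0\mu R^\alpha\qquad\text{at every }z\in\mathcal Z\text{ with }\|z-z_\tau^*\|>R.\tag{4}$$
For $R\ge1$ there is no such $z$. Otherwise, apply (1) to a coordinate attaining the norm and a scale $k$ with $2^{-k-1}\le\|z-z^*_\tau\|\le2^{-k}$.

The *headroom* $h_{\tau,R}$ is the largest $\mu$ for which $\xi+\mu v_{\tau,R}$ lies in the box. When all coefficients range over $[0,1]$, we have
$$1\ge h_{\tau,R}\ge\hat h_{\tau,R}:=\min_{k,i,j:\ 2^{-k}\ge R}\ \frac{1-\xi_{\tau,k,i,j}}{(2^kR)^\alpha}.$$
The minimum runs over all indices, aligned or not. So $\hat h_{\tau,R}$ depends only on the coefficients at time $\tau$, and not on $z^*$. The denominators sum to at most $8d/(1-2^{-\alpha})\le1/(2h_0)$. A union bound gives
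$$\mathbb P(\hat h_{\tau,R}<y)\le y/(2h_0).\tag{5}$$

**Competitors exist only on thin sets.** A *$b$-competitor* is a trajectory on an interval $[s,s']\subset[0,t]$, with $s'-s<T$, such that $\|x_s-x_s^*\|\le L_fb$ and its regrets sum to at most $b^\alpha$.

**Lemma 2.** *Fix $\mathcal G$. Let $\xi,\xi'\in O$ satisfy $\xi'\ge\xi+\mu\sum_{\tau\in S}v_{\tau,R}$ coordinatewise, where $\mu\ge0$. Suppose that under $\xi'$ some $b$-competitor, on an interval containing $S$, has $\|z_\tau-z^*_\tau\|>R$ for all $\tau\in S$. Then*
$$\mu|S|\le\Gamma(b/R)^\alpha.$$

*Proof.* Let $s$ be the starting time of the competitor $z$. Extend it to the horizon, optimally for $\xi'$. Write $J,J'$ for discounted returns from time $s$, and $V_s,V_s'$ for optimal values, under $\xi,\xi'$ respectively.

Tails of optimal trajectories are optimal, and only aligned coefficients differ. Therefore
$$V_s(x_s^*)=J(z^*)=J'(z^*)=V_s'(x_s^*).$$
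Value regularity now gives
$$J(z)\le V_s(x_s)\le J(z^*)+ML_f^\alpha b^\alpha,$$
$$J'(z)\ge V_s'(x_s)-b^\alpha\ge J(z^*)-(ML_f^\alpha+1)b^\alpha.$$
On the other hand, (4) and $\lambda^T\ge\frac12$ give $J(z)-J'(z)\ge\sigma_0\mu|S|R^\alpha/16$. Comparing the bounds proves the claim. ∎

Let $E(s,s';b,R)$ be the event that some $b$-competitor on $[s,s']$ has $\|z_{s'}-z_{s'}^*\|>R$. Fix $s',b,R$, and let $E$ be any union of these events over starting times $s$. Put $\omega=\Gamma(b/R)^\alpha$.

Consider a line parallel to $v_{s',R}$ that meets $O$. Parametrize it by the headroom $h=h_{s',R}$, which decreases at unit speed in the direction $v_{s',R}$. Since $O$ is an up-set, it meets the line in an interval with endpoints $0$ and some $\Lambda$. Lemma 2, with $S=\{s'\}$, shows that on this line
$$E\cap O\subset\{\Lambda-\omega\le h\le\Lambda\}.\tag{6}$$
The event $\{h\ge y\}$ meets $O$ only on lines with $\Lambda\ge y$. Integrating over lines gives, for $y>0$,
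$$\mathbb P\big(E\cap\{h_{s',R}\ge y\}\ \big|\ \mathcal G,\ \text{aligned coefficients at times}\ne s'\big)\le\omega/y.\tag{7}$$
Statements (6) and (7) hold for every law allowed in Lemma 1.

**Deviations rarely grow.** Let $N=\lfloor t/T\rfloor$. Partition $[0,t]$ into consecutive *epochs* $[s_e,t_e]$, for $e=0,\dots,N$. Epoch $0$ has between $1$ and $T$ steps, and each other epoch has exactly $T$.

For radii $b,R$, let $F_e(b,R)$ be the event that some trajectory on epoch $e$ satisfies
$$\|x_{s_e}-x^*_{s_e}\|\le L_fb,\qquad\text{total regret}\le(4^{-a}b)^\alpha,\qquad\|z_{t_e}-z^*_{t_e}\|>R.$$
This event is contained in $E(s_e,t_e;b,R)$. Given $\mathcal G$, it depends only on coefficients at times $\ge s_e$, because a regret depends only on present and future rewards.

**Lemma 3.** *For every set $S$ of epochs and all deterministic radii $b_e,R_e$,*
$$\mathbb P\Big(\bigcap_{e\in S}F_e(b_e,R_e)\Big)\le\prod_{e\in S}c_1(b_e/R_e)^\alpha,\qquad c_1=\Gamma\exp(1/h_0).$$

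*Proof.* We may assume that all $R_e\le1$, since otherwise the intersection is empty. Define a new product law $\tilde{\mathbb P}$ as follows. For each $e\in S$, make every coefficient $\xi_{t_e,k,i,j}$ with $2^{-k}\ge R_e$ uniform on $[0,1+(2^kR_e)^\alpha]$. Leave the other coefficients unchanged.

Let $W$ be the event that all coefficients are at most $1$. Then $\mathbb P=\tilde{\mathbb P}(\,\cdot\mid W)$ and $\tilde{\mathbb P}(W)\ge\exp(-|S|/h_0)$. On $W$, each headroom $h_{t_e,R_e}$, measured in the enlarged box, is at least $1$. Applying (7) with $y=1$ under $\tilde{\mathbb P}$, and then peeling, gives
$$\tilde{\mathbb P}\Big(W\cap\bigcap_{e\in S}F_e\Big)\le\tilde{\mathbb P}\Big(\bigcap_{e\in S}\big(F_e\cap\{h_{t_e,R_e}\ge1\}\big)\Big)\le\prod_{e\in S}\Gamma(b_e/R_e)^\alpha.$$
Divide by $\tilde{\mathbb P}(W)$. ∎

**Deviations usually shrink.** From now on, all coefficients are uniform on $[0,1]$.

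**Lemma 4.** *There is $c_2$ such that, for every $S\subset\{1,\dots,N\}$ and all deterministic radii $b_e$,*
$$\mathbb P\Big(\bigcap_{e\in S}F_e(b_e,2^{-a}b_e)\Big)\le\big(c_2\,2^{-\alpha a/4}\big)^{|S|}.$$

*Proof.* First consider one epoch $e\ge1$. Write $b=b_e$, $F=F_e(b,2^{-a}b)$ and $\omega=\Gamma2^{-\alpha a}$. Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on $\mathcal G$ and on the aligned coefficients outside the epoch.

*Step 1: blocks.* Split the epoch into $n$ blocks of length $\ell$, followed by the last time $t_e$. Block $i$ consists of a first time $g_i$, followed by stages $q=1,\dots,3a$ of length $\ell_0$ each. Put $R_q=2^{a-q}b$. Assign the radius $R_0$ to the time $g_i$, and the radius $R_q$ to each time in stage $q$. Define the following events.

- $U_i$: at every time $\tau$ in block $i$, we have $\hat h_{\tau,R}\ge h_0$ for the assigned radius $R$.
- $C_i$: every trajectory on the stages of block $i$ that has $\|x_{g_i+1}-x^*_{g_i+1}\|\le L_fR_0$ and total regret at most $R_{3a}^\alpha$ comes within $R_{3a}$ of $z^*$ at some time.
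- $I_i=E(s_e,g_i;b,R_0)$.
- $I_*=\bigcup_{s_e\le s\le t_e}E(s,t_e;R_{3a},2^{-a}b)$.

The events $I_i$ and $I_*$ satisfy (6) and (7) with the present value of $\omega$. Given $\mathcal G$, the event $C_i$ depends only on coefficients at times after $g_i$.

Suppose a trajectory witnesses $F$, and that for some $i$ the event $C_i$ holds while $I_i$ fails. The trajectory is then within $R_0$ of $z^*$ at time $g_i$. So it is within $R_{3a}=4^{-a}b$ at some time in block $i$, and the remainder of the trajectory witnesses $I_*$. Consequently,
$$F\subset I_*\cup\Phi,\qquad\Phi:=\bigcap_{i=1}^n(C_i^c\cup I_i).\tag{8}$$

*Step 2: creating a contracting block.* Let $\xi\in O\cap U_i$. Obtain $\xi'$ by adding $h_0v_{\tau,R_q}$ for every time $\tau$ in every stage $q$ of block $i$. The event $U_i$ ensures that $\xi'$ is in the box, and hence in $O$. We claim that $\xi'\in C_i$.

Take a trajectory as in the definition of $C_i$, under $\xi'$. Suppose its state is within $L_fR_{q-1}$ of $x^*$ at some time no later than the start of stage $q$. This holds for $q=1$. From that time on, it is an $R_{q-1}$-competitor. If it stayed farther than $R_q$ from $z^*$ throughout stage $q$, Lemma 2 would give $h_0\ell_0\le2^\alpha\Gamma$, contrary to the choice of $\ell_0$. So it is within $R_q$ at some time in stage $q$, and its next state is within $L_fR_q$. Induction on $q$ proves the claim.

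*Step 3: selecting a block.* We need a contracting block at which $I_i$ is unlikely. Conditioning on $O$ can push coefficients toward the top of their range, so we weight the blocks by their headroom. Put
$$h_i=h_{g_i,R_0},\qquad Y_i=\mathbf 1_{C_i}h_i^m\in[0,1],\qquad A_i=\prod_{i<i'\le n}(1-Y_{i'}),$$
where the last definition includes $i=0$. Telescoping gives
$$A_0+\sum_{i=1}^nA_iY_i=1.\tag{9}$$
Given $\mathcal G$, the factor $A_i$ depends only on coefficients after block $i$.

The translation in Step 2 preserves Lebesgue measure, $A_i$ and $h_i$. It maps $O\cap U_i$ into $O\cap C_i\cap\{h_i\ge h_0\}$. Hence $h_0^m\,\mathbb E'[A_i\mathbf 1_{U_i}]\le\mathbb E'[A_iY_i]$. Summing over $i$, and using $A_0\le A_i$ and (9), we get
$$h_0^m\,\mathbb E'\Big[A_0\sum_i\mathbf 1_{U_i}\Big]\le1.\tag{10}$$

Next, $A_i\mathbf 1_{C_i}$ is constant on each line parallel to $v_{g_i,R_0}$ within $O$. By (6), the integral of $h^m\mathbf 1_{I_i}$ over such a line is at most
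$$\omega\Lambda^m=\omega m\int_0^\Lambda h^{m-1}\,dh.$$
Thus $\mathbb E'[A_iY_i\mathbf 1_{I_i}]\le\omega m\,\mathbb E'[A_i\mathbf 1_{C_i}h_i^{m-1}]$. Considering $h\ge h_0/2$ and $h<h_0/2$ separately shows that
$$h^{m-1}\le\frac2{h_0}\big(h^m+(h_0/2)^m\big).$$
Together with (9) and $n(h_0/2)^m=1$, this gives
$$\sum_i\mathbb E'[A_iY_i\mathbf 1_{I_i}]\le\frac{4\omega m}{h_0}.\tag{11}$$

*Step 4: the estimate for one epoch.* Define
$$B_e=\Big\{\sum_i\mathbf 1_{U_i}<n2^{-\ell-1}\Big\}\cup\big\{\hat h_{t_e,2^{-a}b}<\sqrt\omega\big\}.$$
This event depends only on the coefficients of epoch $e$, and not on $z^*$. Under $\mathbb P$, the events $U_i$ are independent, and each has probability at least $2^{-\ell}$ by (5). Chebyshev's inequality, the bound $n\ge4^\ell$, and (5) give
$$\mathbb P(B_e)\le4\cdot2^{-\ell}+\sqrt\omega/(2h_0).$$

Since $nh_0^m=4^\ell$, inequality (10) gives $\mathbb E'[A_0\mathbf 1_{B_e^c}]\le2^{1-\ell}$. On $\Phi$ we have $Y_i=Y_i\mathbf 1_{I_i}$ for all $i$. So (9) implies
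$$\mathbf 1_{\Phi\setminus B_e}\le A_0\mathbf 1_{B_e^c}+\sum_iA_iY_i\mathbf 1_{I_i}.$$
Combine this with (8), with (11), and with (7) for $I_*$ at $y=\sqrt\omega$. The result is
$$\mathbb P'(F\setminus B_e)\le\sqrt\omega+2^{1-\ell}+8\omega\ell/h_0.$$
Because $3a\le\ell\le4a\ell_0$, there is $c_0$ such that both $\mathbb P(B_e)$ and $\mathbb P'(F\setminus B_e)$ are at most $\epsilon:=c_02^{-\alpha a/2}$.

*Step 5: several epochs.* The intersection in the lemma is covered by the $2^{|S|}$ events
$$\Big(\bigcap_{e\in S'}B_e\Big)\cap\Big(\bigcap_{e\in S\setminus S'}(F_e\setminus B_e)\Big),\qquad S'\subset S.$$
The first factor has probability at most $\epsilon^{|S'|}$, by independence. The second has probability at most $\epsilon^{|S\setminus S'|}$, by peeling. Their intersection has probability at most the geometric mean of these bounds, which is $\epsilon^{|S|/2}$. The lemma follows with $c_2=2\sqrt{c_0}$. ∎

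**Summing over scales.** By monotonicity of the spread, it suffices to treat $\delta,\eta>0$. Let $\beta$ be the least radius that is at least $4^a(T\eta)^{1/\alpha}$. Let $b_{-1}$ be the least radius that is at least $\max(\delta,\beta)$.

Consider an $\eta$-greedy trajectory starting within $\delta$ of $x$. For $0\le e\le N$, let $b_e$ be the least radius that is at least $\max(\|z_{t_e}-z^*_{t_e}\|,\beta)$. The total regret on epoch $e$ is at most $T\eta\le(4^{-a}b_{e-1})^\alpha$. So whenever $b_e>\beta$, the trajectory witnesses $F_e(b_{e-1},b_e/2)$.

Let $e_0$ be the last $e\ge0$ with $b_e=\beta$, or $e_0=-1$ if there is none. Taking the supremum over all such trajectories,
$$\mathbb E\sup\|z_t-z_t^*\|^p\le\sum_{e_0=-1}^N\ \sum_{(b_e)_{e>e_0}}b_N^p\ \mathbb P\Big(\bigcap_{e>e_0}F_e(b_{e-1},b_e/2)\Big).\tag{12}$$
The inner sum runs over deterministic sequences of radii, with $b_{e_0}=\beta$ when $e_0\ge0$.

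Write $\Delta_e=\log_2(b_e/b_{e-1})\in\mathbb Z$ and $G(\Delta)=\min(1,2c_12^{-\alpha\Delta})$. There are two bounds for the probability in (12).

- Lemma 3, applied to the epochs with $G(\Delta_e)<1$, gives $\prod_{e>e_0}G(\Delta_e)$.
- Lemma 4 gives a factor $c_22^{-\alpha a/4}$ for each $e>\max(e_0,0)$ with $\Delta_e>-a$, since then $b_e/2\ge2^{-a}b_{e-1}$.

Fix $\theta\in(0,1)$ with $(1-\theta)\alpha>p$. Take the geometric mean of these two bounds, with weights $1-\theta$ and $\theta$. Since $b_N^p=b_{e_0}^p\prod_{e>e_0}2^{p\Delta_e}$, the resulting bound on the inner sum factorizes over epochs.

The factor for epoch $0$ is at most
$$c_3:=\sum_{\Delta\in\mathbb Z}2^{p\Delta}G(\Delta)^{1-\theta},$$
which is finite by the choice of $\theta$. The factor for each other epoch is at most
$$\frac{2^{-pa}}{1-2^{-p}}+c_3\big(c_22^{-\alpha a/4}\big)^\theta.$$
As $c_2$ and $c_3$ do not depend on $a$, we can now choose $a$ to make this at most $1/2$. Then (12) yields
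$$\mathbb E\sup\|z_t-z_t^*\|^p\le c_3\,2^{-N}b_{-1}^p+2\beta^p.$$

Finally, we have
$$D_t^{r+w}\le2\sup\|z_t-z_t^*\|,\qquad b_{-1}\le2\delta+\beta,\qquad\beta\le2\cdot4^a(T\eta)^{1/\alpha},\qquad N\ge t/T-1.$$
This proves (3) with $\rho=2^{-1/(pT)}$. ∎

As $\sigma\to0$ with $M$ bounded, $\Gamma=O(1/\sigma)$, and $c_2,c_3$ are polynomially bounded in $\Gamma$. So one can take $a=O(\log\sigma^{-1})$. This gives $\log T=O(\sigma^{-1}\log\sigma^{-1})$, as stated in Section V.

### C. Proof of Corollary 1

Statement 2 and (2) give $[Q_t^{r+w}]_\alpha\le M_Q$. The perturbed trajectories in (a) are therefore $M_Q\varepsilon^\alpha$-greedy. Those in (b) are $2\varepsilon$-greedy. Both claims follow from (3) and Markov's inequality.

For (c), take $\delta=1$ and $\eta=0$. The series $\sum_t\rho^{-pt/2}D_t^{r+w}(x,1,0)^p$ has finite expectation, so it is almost surely finite.

For (d), use $-\sigma\le w_t\le0$ and the optimality of $\pi$ for $r+w$. ∎

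### D. Proof of Proposition 1

**(a)** Take $r=|x-u|$, $H=\infty$ and any $\lambda<1$. Fix a realization of $w$. From any state one can earn at least $\frac12-\frac1{10}$ at every step. A tail on which $|x_{t+1}-x_t|\le\frac14$ earns at most $\frac14+\frac1{10}$ per step, which is less. So an optimal trajectory has $|x_{t+1}-x_t|>\frac14$ infinitely often.

By time invariance, its shift by one step is also optimal. Hence $D_t^{r+w}(x,1,0)>\frac14$ infinitely often. But (3) would force this quantity to tend to zero almost surely.

**(b)** Take $\lambda=1$, $\varepsilon=1/(4H)$, and the $3$-regular reward
$$r(x,u)=-(u-\tfrac12)^2-\operatorname{dist}(u-x,2\varepsilon\mathbb Z).$$
Substitute $x_{t+1}=u_t$ and complete the squares. Up to a term independent of the inputs, the perturbed return is
$$-\sum_t(u_t-m_t)^2-\sum_t\operatorname{dist}(u_t-x_t,2\varepsilon\mathbb Z),\qquad m_t\in[\tfrac14,\tfrac34].$$
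Choosing $u_t$ to be the point of $x_0+2\varepsilon\mathbb Z$ nearest to $m_t$ achieves at least $-H\varepsilon^2=-\varepsilon/4$. So every optimal trajectory stays within $\varepsilon/4$ of that lattice. Optimal trajectories from $0$ and from $\varepsilon$ thus remain at least $\varepsilon/2$ apart. Bound (3) would give $\frac12\le K\rho^{H-1}$ for all $H$, which is impossible.

**(c)** Take $r=-|x-u|$, $H=\infty$ and $\lambda<1-\sigma$. Staying in place forever earns at least $-\sigma/(1-\lambda)>-1$. Switching has action-value at most $-1$. So the optimal trajectories from $0$ and from $1$ never move, and (3) fails.

**(d)** Take $H=1$, $x=0$, $\delta=0$ and $\eta=\sigma/k$ for an integer $k$. The variable $w_0(0,0)-w_0(0,1)$ lies in $[-\sigma,\sigma]$, which is covered by $k$ intervals of length $2\eta$. Hence, for some $c\in[-\sigma,\sigma]$, it is within $\eta$ of $c$ with probability at least $\eta/\sigma$.

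For the $\sigma$-regular reward $r(x,u)=cu$, both inputs are $\eta$-greedy on this event, so the spread is $1$. Bound (3) would give $\eta/\sigma\le K^p\eta^{p/\alpha}$. For $p>\alpha$, this fails as $k\to\infty$. ∎
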